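# The Price of Robustifying the Sparse Walsh-Hadamard Transform against Random Outliers: Tight Sample Complexity at Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many samples are needed to compute a $K$-sparse $N$-point Walsh-Hadamard Transform (WHT), with arbitrary support and values, when each time domain sample is independently replaced by an adversarial value with probability $\eta$. The other samples may carry arbitrary noise. The allowed error is a constant times the noise level plus a fixed fraction of the signal norm, and $\eta$ is at most a constant below $1/2$. Let $\nu=2+\log K/\log(1/\eta)$. Recovery requires $N=\Omega(K\nu\log\nu)$. Above a large constant multiple of this length, the optimal sample complexity is $\Theta(K\log(N/K)+K\nu\log\nu)$ with adaptive sampling and $\Theta(K\nu\log(N/K))$ without it. For $K=N^\alpha$ and constant $\eta$, these are $\Theta(K\log N\log\log N)$ and $\Theta(K\log^2N)$. The sample-optimal decoders use exhaustive search.**

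## I. Introduction

Let $K=N^\alpha$ with $\alpha\in(0,1)$. A $K$-sparse WHT with random support can be computed from $\mathcal O(K\log N)$ noiseless samples [3]. Li, Bradley, Pawar and Ramchandran [1] asked what robustness to noise costs, and showed that Gaussian noise at a fixed signal-to-noise ratio (SNR) costs only a constant factor. They proposed removing two of their assumptions: the random support and the known SNR.

We study the same question without those assumptions, and with some of the samples simply wrong. This is the random outlier model of Chen and De [6], whose algorithm uses $\widetilde{\mathcal O}(K^2\log N)$ samples. We find the exact order of the sample complexity at fixed relative accuracy. For $K=N^\alpha$ and a constant outlier rate below $1/2$, the answer has two parts.

- If the sampling pattern is chosen in advance, as in [1], outliers cost a factor $\Theta(\log N)$.
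- If the pattern may depend on the values already read, they cost a factor $\Theta(\log\log N)$.

*Robustness to outliers therefore has a price, and adaptivity makes that price exponentially smaller.* The main new tool is an adaptive regression method. It fits a $K$-dimensional linear model to fixed relative accuracy from $\mathcal O(K)$ samples, provided that the outlier locations hold at most a fixed fraction, below one half, of the energy of every function in the model.

Section II gives the model, and Section III discusses earlier work and states the results. Section IV describes the algorithms, and Section V the lower bounds. The longer proofs are in the appendices.

*Notations:* Logarithms are to base 2, $N=2^n$, and $\chi_k(m)=(-1)^{\langle k,m\rangle}$ for $k,m\in\mathbb F_2^n$. For a function $u$, $\|u\|_S^2$ is the average of $u^2$ over $S$. We omit $S$ when it is the whole domain. Norms of coefficient vectors, such as $\|X\|_2$, are not normalized. A function is $K$-sparse if it is a linear combination of at most $K$ characters. For symmetric matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$.

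## II. Signal Model and Problem Formulation

Write the signal as $x=\sum_kX_k\chi_k$, so that $\|x\|=\|X\|_2$. We assume only that $x$ is $K$-sparse, where $2\le K\le N$. The *outlier set* $E$ contains each $m\in\mathbb F_2^n$ independently with probability $\eta$. The observations are

$$y(m)=\begin{cases}x(m)+w(m),&m\notin E,\\ \text{arbitrary},&m\in E.\end{cases}\tag{1}$$

An adversary chooses $x$, the noise $w$ and the outlier values after seeing $E$, but without seeing the algorithm's random choices. Reading a location twice returns the same value. The noise may be Gaussian, or the tail of an approximately sparse signal, or any other function.

Fix $\eta_0,\varepsilon\in(0,1/2)$ and let $0<\eta\le\eta_0$. The goal is to output $\widehat X$ such that, with probability at least $0.9$,

$$\|\widehat X-X\|_2\le C_0\|w\|+\varepsilon\|x\|.\tag{2}$$

Here $C_0$ is a sufficiently large constant depending only on $\eta_0$. At a fixed SNR, the second term is of the same order as the first.

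The sample complexity is the largest number of locations the algorithm reads. An algorithm is *non-adaptive* if it chooses all locations before reading any value. Constants in asymptotic notation may depend on $\eta_0$ and $\varepsilon$. We put

$$\lambda=\log(1/\eta)>1,\qquad \nu=2+\frac{\log K}{\lambda}.$$

## III. Related Work and Our Results

### A. Related Work

The SPRIGHT algorithm [2] attains the sample complexity of [1] in sub-linear time. Arbitrary supports and noise of bounded energy are treated in [4], and over more general groups in [5]. These guarantees do not cover (1), where the total error energy is unbounded.

The closest work is that of Chen and De [6]. For any fixed $\eta<1/2$, they recover the support in polynomial time from $\widetilde{\mathcal O}(K^2\log N)$ samples. They require $w$ to be pointwise small compared with the smallest non-zero coefficient. Our guarantee is in mean square and needs no such condition. Nguyen and Tran [7] treat corrupted Fourier samples under randomness assumptions on the signal, and Kane, Karmalkar and Price [8] treat univariate polynomials with random outliers.

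Adaptivity is known to help sparse recovery from unrestricted linear measurements [9], and computation with noisy bits [10]. Chen and Price [11] fit a $K$-dimensional model from $\mathcal O(K)$ samples when the noise has bounded energy.

Several ingredients below come from earlier work.

- The hashing front-end is that of [1], [3]. Locating coefficients with an error-correcting code appears in [2], [12].
- Lemma 1 is a variant of the Bourgain-Talagrand theorem on random sets of characters [13]. Its proof combines level sets, as in [14], with the $p$-norm perceptron [15] used as a compression scheme, as in [16].
- Lemma 2 is estimation by pairwise tests, in the style of Le Cam and Birgé [17].
- The square-root potential in Lemma 3 comes from bandit algorithms [18] and, for matrices, from [19].
- Subspace indicators are standard hard signals; see [20].

### B. Our Results

**Theorem 1.** *Fix $\eta_0,\varepsilon\in(0,1/2)$. There are constants $c,C_1>0$ such that the following hold for problem (1)-(2), for all $0<\eta\le\eta_0$ and $2\le K\le N$.*

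1) **Adaptive sampling:** *If $N\ge C_1K\nu\log\nu$, the optimal sample complexity is*
$$\Theta\big(K\log(N/K)+K\nu\log\nu\big).$$

2) **Non-adaptive sampling:** *If $N\ge C_1K\nu\log\nu$, the optimal sample complexity is*
$$\Theta\big(K\nu\log(N/K)\big).$$

3) **Feasibility:** *If $N<cK\nu\log\nu$, no algorithm achieves (2), even if it reads every sample.*

*The algorithms need no knowledge of $\|x\|$ or $\|w\|$, and no bound on their running time is claimed. The lower bounds hold even for $w=0$ and coefficients in $\{0,\pm1\}$.*

*Proof.* See Appendix A. □

For $K=N^\alpha$, the theorem says exactly when $\mathcal O(K\log N)$ samples still suffice. Without adaptivity the condition is $\eta\le N^{-\Omega(1)}$. With adaptivity it is $\eta\le(\log N)^{-\Omega(1)}$.

For the coefficient alphabet of [1], recovery can be made exact.

**Corollary 1.** *Fix $\alpha\in(0,1)$ and $\eta\in(0,1/2)$. Let $K=\lfloor N^\alpha\rfloor$, $w=0$, and $X_k\in\{0,\pm\rho\}$ with $\rho$ known and the support arbitrary. As $N\to\infty$, the sample complexity of recovering $X$ exactly with probability $0.9$ is $\Theta(K\log N\log\log N)$ with adaptivity and $\Theta(K\log^2N)$ without it. The constants depend on $\alpha$ and $\eta$.*

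Only the first step of the adaptive algorithm uses exhaustive search. It can be replaced at an additive cost that does not depend on $N$.

**Theorem 2.** *Fix $\eta_0,\varepsilon\in(0,1/2)$ and let $\eta\le\eta_0$. Suppose that a bound $R_0\ge\|x\|$ is given and that $N\ge CK^2\log K$ for a large constant $C$. An adaptive algorithm with $\mathcal O(K\log N+K^2\log K)$ samples achieves $\|\widehat X-X\|_2\le C_0\|w\|+\varepsilon R_0$ with probability at least $0.9$. It performs $\mathrm{poly}(K,\log N)$ steps, each an arithmetic operation or the solution of a semidefinite program of size $\mathrm{poly}(K)$.*

*Proofs.* See Appendix F. □

## IV. Sparse Walsh-Hadamard Transform via Robust Regression on Substreams

### A. Randomized Hashing

Let $B=2^b$, and let $\Psi\in\mathbb F_2^{n\times b}$ be uniformly random of rank $b$. Write $V$ for its column space and $h(k)=\Psi^Tk$ for the *bin* of $k$. The *substream* with shift $d$ is the function $\ell\mapsto y(\Psi\ell+d)$ on $\mathbb F_2^b$.

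Let $I$ be the set of indices in the support of $X$ that share their bin with no other index of the support. We move the colliding coefficients into the noise:

$$x'=\sum_{k\in I}X_k\chi_k,\qquad w'=w+x-x'.$$

**Proposition 1.** *(Randomized Hashing) The function $\ell\mapsto x'(\Psi\ell+d)$ has coefficient $X_k\chi_k(d)$ at $h(k)$ for each $k\in I$, and no other non-zero coefficients. If $d$ is uniform given $\Psi$, then*

$$\mathbb E\|x-x'\|^2\le\frac KB\|x\|^2,\qquad \mathbb E\|w'\|_{V+d}^2\le2\|w\|^2+\frac{2K}B\|x\|^2.\tag{3}$$

*Proof.* We have $\chi_k(\Psi\ell+d)=\chi_k(d)\chi_{h(k)}(\ell)$. Two distinct indices collide with probability at most $1/B$. Averaging $\|w'\|_{V+d}^2$ over $d$ gives $\|w'\|^2$. □

### B. Fitting a Fully Observed Sample Set

One outlier can spoil every bin of a short WHT, so the substreams must be fitted robustly. We say that $E$ is *$\theta$-thin* on $S$ for a family of functions if every $u$ in the family satisfies

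$$\|1_Eu\|_S^2\le\theta\|u\|_S^2.$$

**Lemma 1.** *For each $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. Let $S$ be a fixed set of $M$ points in an affine subspace $D$, let $1\le s\le|D|$, and suppose that*

$$M\ge C_\gamma\, s\log(2|D|/s)\Big(1+\frac{\log M}{\lambda}\Big).\tag{4}$$

*With probability at least $1-M^{-2}$, every $s$-sparse function $u$ on $D$ satisfies*

$$\|1_Eu\|_S^2\le(\eta+\gamma)\|u\|_S^2+\gamma\|u\|_D^2.$$

*Proof.* See Appendix B. □

**Lemma 2.** *Let $\mathcal F$ be a non-empty closed set of functions on a finite set $S$. There is an estimator $\widehat g\in\mathcal F$, depending only on $\mathcal F$ and the values of $y$ on $S$, with the following property. Suppose that $y=g+w$ on $S\setminus E$ for some $g\in\mathcal F$, and that $E$ is $\theta$-thin on $S$ for $\mathcal F-\mathcal F$, where $\theta<1/2$. Then*

$$\|\widehat g-g\|_S^2\le\frac{8\|w\|_S^2}{1-2\theta}.$$

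*Proof.* See Appendix C. □

The non-adaptive algorithm applies Lemma 2 once, to a union of substreams. The adaptive algorithm applies it to a single substream, to learn which bins are occupied.

### C. Adaptive Regression by Reflections

Once the occupied bins are known, each further substream poses a regression problem in a known space of dimension at most $K$. We solve it with $\mathcal O(K)$ samples.

**Lemma 3.** *Let $\mathcal U$ be a space of real functions on a finite set $D$, of dimension $r\le K$. Given $R$ and $T\ge64K$, Algorithm 1 reads at most $T$ values of $y$ and returns $\widehat g\in\mathcal U$ with $\|\widehat g\|\le R$. Suppose that $E$ is $\theta$-thin on $D$ for $\mathcal U$, where $\theta<1/2$, and that $y=g+w$ off $E$, where $g\in\mathcal U$ and $\|g\|\le R$. Then*

$$\mathbb E\|\widehat g-g\|^2\le\frac{2\|w\|^2+12R^2\sqrt{K/T}}{1-2\theta}.$$

*Proof.* See Appendix D. □

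If $r=0$ or $R=0$, return zero. Otherwise rescale so that $R=1$, and let $\phi(m)\in\mathbb R^r$ list the values at $m$ of an orthonormal basis of $\mathcal U$. The algorithm maintains a matrix in

$$\mathcal Z=\left\{Z=\begin{pmatrix}1&\mu^T\\ \mu&\Sigma+\mu\mu^T\end{pmatrix}:\ Z\succeq0,\ \operatorname{tr}Z\le2\right\}.$$

Such a matrix defines a prediction $f$, an uncertainty $\sigma$, and an $(r+1)\times2$ matrix $W_m$:

$$f(m)=\mu^T\phi(m),\qquad \sigma(m)=\sqrt{\phi(m)^T\Sigma\,\phi(m)},\qquad W_m=\begin{pmatrix}\sigma(m)&-f(m)\\0&\phi(m)\end{pmatrix}.$$

Let $Q_m$ be the reflection of $\mathbb R^2$ in a line through the origin containing the point $(\sigma(m),\,y(m)-f(m))$. Put

$$G_m=W_mQ_mW_m^T.$$

An observation enters only through the orthogonal matrix $Q_m$. As Appendix D shows, an outlier can therefore do no more harm than a noiseless sample at the same location would do good.

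**Algorithm 1** Regression by Reflections

Set $\Gamma=0$ and $\beta=T^{-1/2}$. Repeat the following $T$ times.

1. Let $Z$ maximize $\beta\langle\Gamma,Z\rangle+2\operatorname{tr}Z^{1/2}$ over $\mathcal Z$.
2. Put $\pi(m)=\operatorname{tr}(W_m^TZ^{1/2}W_m)$, and let $\bar\pi$ be its average over $D$.
3. Draw $m$ with probability proportional to $\pi(m)$, and read $y(m)$.
4. Add $\widehat G=(\bar\pi/\pi(m))\,G_m$ to $\Gamma$.

Return the average of the $T$ predictions $f$.

### D. The Adaptive Decoder

For an absolute constant $\kappa>0$, there are binary linear codes of dimension $n-b$ and length $P=\mathcal O(n-b)$ that correct $\kappa P$ errors in polynomial time [21]. Choose $c_1,\dots,c_P\in\mathbb F_2^n$ so that $k\mapsto(\langle k,c_p\rangle)_p$, restricted to $\ker h$, is the encoder of such a code. The word of any index $k$ then lies in a coset of the code determined by its bin. Draw $d_0$ uniformly and set $d_p=d_0+c_p$.

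**Algorithm 2** Adaptive Sparse WHT

1. Read all of substream $d_0$. Apply Lemma 2, with $\mathcal F$ the $K$-sparse functions on $\mathbb F_2^b$. Let $\widehat U_0$ be the resulting coefficient vector, $J$ its support, and $R=\|\widehat U_0\|_2$.
2. For $p=1,\dots,P$, run Algorithm 1 on substream $d_p$, with $\mathcal U=\operatorname{span}\{\chi_j:j\in J\}$, radius $R$ and $T$ samples. Let $\widehat U_p$ be the resulting coefficient vector.
3. For each $j\in J$, decode the bits $1\{\widehat U_p[j]\widehat U_0[j]<0\}$, $p=1,\dots,P$, to an index $\widehat k\in h^{-1}(j)$. If decoding fails, take any index in that bin. Set $\widehat X_{\widehat k}=\widehat U_0[j]\chi_{\widehat k}(d_0)$.

All other entries of $\widehat X$ are zero.

## V. Lower Bounds

All the lower bounds use one example. In this section and Appendix E, put $b=\lfloor\log K\rfloor$, $B=2^b$ and $d=n-b$.

Let $A$ be a uniformly random $d$-dimensional affine subspace, independent of $E$, and let $x_A=B\,1_A$. This signal has $B$ non-zero coefficients, each $\pm1$. Take $w=0$ and give every outlier the value $B$. Then

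$$y=B\,1_{A\cup E}.$$

Distinct subspaces $A,A'$ share at most half of their points, so $\|x_A-x_{A'}\|\ge\|x_A\|$. Since $\varepsilon<1/2$, an estimate satisfying (2) identifies $A$.

**Proposition 2.** *Suppose that an algorithm identifies $A$ with probability at least $0.9$ from $M$ values of $1_{A\cup E}$.*

1) *In all cases, $M\ge B(d+1)/4$.*
2) *If the algorithm is non-adaptive, $M\ge B\,(0.9\,b(d+1)-1)/\lambda$.*
3) *If $d\ge\log\nu$, then $M=\Omega(B\nu\log\nu)$, even for an adaptive algorithm.*

*Proof.* See Appendix E. □

The reason for the second bound is simple. Only one sample in $B$ falls in $A$. Without outliers, such a sample reveals about $b$ bits. With outliers, it reveals at most $\lambda$ bits.

## VI. Conclusions

At fixed relative accuracy and outlier rates bounded away from $1/2$, Theorem 1 determines the sample complexity of the sparse WHT up to constants, with and without adaptivity. Two questions remain open here. One is whether the term $K^2\log K$ in Theorem 2 can be avoided by an efficient algorithm. The other is whether the term $\varepsilon\|x\|$ in (2) can be removed at no extra cost for arbitrary real coefficients.

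## Appendix A: Proof of Main Results in Theorem 1

Put $\theta=(\eta_0+1/2)/2$ and $\gamma=(\theta-\eta_0)/9$. We first choose a large integer $C_2$ depending on $\eta_0$ and $\varepsilon$, and then choose $C_1$ large in terms of $C_2$. The symbol $\lesssim$ hides constants depending only on $\eta_0$.

### A. Adaptive Upper Bound

Run Algorithm 2 with $T=C_2K$ and with $B$ the power of two in $[C_2K\nu\log\nu,\ 2C_2K\nu\log\nu)$.

*Sample complexity.* The algorithm reads at most $B+PT=\mathcal O(K\nu\log\nu+K\log(N/K))$ values.

*Thin substreams.* Call a substream thin if $E$ is $\theta$-thin on its coset for all $2K$-sparse functions. We have

$$\log(B/K)\lesssim\log C_2\log\nu,\qquad 1+\frac{\log B}{\lambda}\le\nu+\log(B/K)\lesssim\nu\log C_2.$$

Hence (4) holds when $S=D$ is a coset, $s=2K$ and $C_2$ is large. The cosets are chosen independently of $E$, so each is thin with probability at least $1-B^{-2}$.

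Let $\mathcal T$ be the event that substream $0$ is thin and that at most $P/B$ of the others are not. By Markov's inequality, $\mathbb P(\mathcal T)\ge1-2/B$.

*Decoding error.* Let $U_p$ be the coefficient vector of $x'$ on substream $p$, and put $\Delta=\|\widehat U_0-U_0\|_2$. Define $U_p^*$ by

$$U_p^*[h(k)]=\widehat U_0[h(k)]\,\chi_k(c_p)\qquad(k\in I),$$

with all other entries zero. This vector is supported on $J$. It satisfies $\|U_p^*\|_2\le R$ and, by Proposition 1, $\|U_p^*-U_p\|_2\le\Delta$.

If every bin in $J\cap h(I)$ were assigned its true index, the output would be at distance exactly $\Delta$ from the spectrum of $x'$. A bin $j\in J\cap h(I)$ is assigned a wrong index only if more than $\kappa P$ of its bits are wrong. A wrong bit at position $p$ implies $\widehat U_p[j]U_p^*[j]\le0$, and hence $(\widehat U_p[j]-U_p^*[j])^2\ge\widehat U_0[j]^2$. Summing over the misassigned bins gives

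$$\|\widehat X-X\|_2^2\lesssim\|x-x'\|^2+\Delta^2+\frac1P\sum_{p=1}^P\|\widehat U_p-U_p^*\|_2^2.\tag{5}$$

*Probability of success.* Fix $E,x,w,y$, and write $e_p=\|w'\|_{V+d_p}$. If substream $0$ is thin, Lemma 2 gives

$$\Delta^2\lesssim e_0^2,\qquad R^2\lesssim\|x\|^2+e_0^2.$$

Off $E$, substream $p$ equals the function with coefficients $U_p^*$ plus noise of norm at most $e_p+\Delta$. If substreams $0$ and $p$ are both thin, Lemma 3 therefore gives

$$\mathbb E\big[\|\widehat U_p-U_p^*\|_2^2\ \big|\ \Psi,d_0\big]\lesssim e_p^2+e_0^2+C_2^{-1/2}\|x\|^2.$$

Define

$$\Xi=\|x-x'\|^2+e_0^2+\frac{1\{\text{substream }0\text{ is thin}\}}{P}\sum_{p\ge1\text{ thin}}\|\widehat U_p-U_p^*\|_2^2.$$

Each $d_p$ is uniform given $\Psi$, so (3) yields $\mathbb E\,\Xi\lesssim\|w\|^2+C_2^{-1/2}\|x\|^2$.

A substream that is not thin contributes at most $4R^2$ to the sum in (5). On $\mathcal T$ we thus have

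$$\|\widehat X-X\|_2^2\lesssim\Xi+\|x\|^2/B.$$

With probability at least $0.95$, $\Xi\le20\,\mathbb E\,\Xi$. For large $C_2$, this proves (2) with probability at least $0.95-2/B\ge0.9$.

### B. Non-Adaptive Upper Bound

*Sample complexity.* Let $B$ be the power of two in $[C_2K\nu,\ 2C_2K\nu)$, and put $L=\lceil\log(B/K)\rceil$. Let $P$ be the least multiple of $L$ that is at least $8\log(2N/B)$. For large $C_1$ we have $P\le N/B$.

Choose $d_1,\dots,d_P$ in distinct cosets of $V$ such that

$$\Big|\frac1P\sum_p\chi_k(d_p)\Big|\le\frac12\qquad\text{for all }k\in\ker h\setminus\{0\}.\tag{6}$$

Such shifts exist: by Hoeffding's inequality for sampling without replacement, random distinct cosets violate (6) with probability at most $2(N/B)e^{-P/8}<1$. Add one uniformly random vector to all the shifts, which preserves (6). Read the union $S$ of these cosets. It has $BP=\mathcal O(K\nu\log(N/K))$ points.

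*Thinness.* Let $\mathcal F$ consist of the $K$-sparse functions with at most one index in each bin. It contains $x'$, and its restriction to $S$ is closed, being a finite union of subspaces. A function $u\in\mathcal F-\mathcal F$ has at most two indices in each bin. Parseval's identity on each coset, together with (6), gives

$$\|u\|_S^2\ge\tfrac12\|u\|^2,\qquad \|u\|_{V+d}^2\le2\|u\|^2\quad\text{for every }d.\tag{7}$$

Divide $S$ into blocks of $L$ cosets. A block has $BL$ points and lies in an affine subspace $D$ made of at most $2^L$ cosets. With $s=2K$,

$$\log(2|D|/s)\le3L,\qquad 1+\frac{\log(BL)}{\lambda}\le\nu+2L\lesssim\nu\log C_2.$$

So Lemma 1 applies to each block. With probability at least $1-1/B$, its conclusion fails on at most a fraction $1/B$ of the blocks. On this event, (7) shows that every $u\in\mathcal F-\mathcal F$ satisfies

$$\|1_Eu\|_S^2\le(\eta+\gamma)\|u\|_S^2+(2\gamma+2/B)\|u\|^2\le(\eta+5\gamma+4/B)\|u\|_S^2\le\theta\|u\|_S^2.$$

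*Probability of success.* On the same event, Lemma 2 and (7) give an estimate $\widehat x\in\mathcal F$ with

$$\|\widehat x-x\|^2\lesssim\Xi:=\|x-x'\|^2+\|w'\|_S^2.$$

By (3), $\mathbb E\,\Xi\lesssim\|w\|^2+\|x\|^2/C_2$. Markov's inequality finishes the proof as before.

### C. Lower Bounds and Feasibility

In the notation of Section V, $B\ge K/2$, $b\ge\frac12\log K$ and $d+1\ge\log(2N/K)$. Parts 1 and 3 of Proposition 2 give the adaptive lower bound, since $N\ge C_1K\nu\log\nu$ implies $d\ge\log\nu$.

For all $2\le K\le N$, a non-adaptive algorithm needs $\Omega(K\nu\log(2N/K))$ samples. This follows from part 1 when $\nu\le4$, and from part 2 otherwise.

Finally, any algorithm can be simulated non-adaptively by reading all $N$ samples. So (2) is achievable only if $N/K=\Omega(\nu\log(2N/K))$. Since $N/K\ge1$, this forces $N/K=\Omega(\nu\log\nu)$. □

## Appendix B: Proof of Lemma 1

We show that the level sets of any sparse function have short descriptions, and then take a union bound over descriptions.

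Let $\delta\le1/2$ be small in terms of $\gamma$. Identify $D$ with a binary vector space, and let $\phi(m)$ list all its characters at $m$. Normalize $u=\langle a,\phi\rangle$ so that $\|a\|_2=\|u\|_D=1$. Then $|u|\le\sqrt s$ everywhere.

*A potential.* Put $q=\log(|D|/s)$, which is at least $2$ when $C_\gamma\ge4$, and define

$$F(v)=\frac{\|v\|_q^2}{2(q-1)|D|^{2/q}},\qquad u_v(m)=\langle\nabla F(v),\phi(m)\rangle.$$

By Hölder's inequality, the second derivative of $\frac12\|v\|_q^2$ in a direction $z$ is at most $(q-1)\|z\|_q^2$. Hence

$$F(v+\tau\phi(m))\le F(v)+\tau u_v(m)+\tau^2/2.\tag{8}$$

Hölder's inequality also gives $\langle a,v\rangle\le s^{1/2-1/q}\|v\|_q$. Therefore

$$\langle a,v\rangle-F(v)\le\tfrac12(q-1)s\,(|D|/s)^{2/q}\le2qs.\tag{9}$$

*Describing $u$.* Let $t_j=\sqrt s\,(1+\delta)^{-j}$ for $0\le j\le J$, where $J$ is the first index with $t_J\le\delta$. Start from $v=0$ and run stages $j=0,\dots,J$ in order. In stage $j$, as long as some $m\in S$ has $|u(m)-u_v(m)|>\delta t_j$, add $\pm\delta t_j\phi(m)$ to $v$, using the sign of $u(m)-u_v(m)$.

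By (8), each such step raises the left side of (9) by at least $\delta^2t_j^2/2$. So the process ends, and the sum of $t_j^2$ over all steps is at most $4qs/\delta^2$. Let $n_j$ be the total number of steps in stages $0,\dots,j$. Since $\sum_{j\ge i}t_j^2\le t_i^2/\delta$,

$$\sum_jt_j^2n_j\le4qs/\delta^3.\tag{10}$$

Let $u_j$ be $u_v$ at the end of stage $j$, so that $|u-u_j|\le\delta t_j$ on $S$. Let $S_j$ be the set of $m\in S$ for which $j$ is the first index with $|u_j(m)|\ge t_j$. Then

$$(1-\delta)t_j\le|u|\le(1+\delta)^2t_j\ \text{ on }S_j,\qquad |u|\le2\delta\ \text{ on }S\setminus\textstyle\bigcup_jS_j.\tag{11}$$

If $n_j=0$, then $S_j$ is empty. Otherwise $S_j$ is determined by $j$ and by the stage, location and sign of each of the first $n_j$ steps. For large $C_\gamma$ we have $J+1\le M/2$. So, over all $u$ and $j$, at most $M^{3i}$ sets arise with $n_j=i$.

*Union bound.* For a fixed non-empty set $S'$ and $z\ge0$,

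$$\mathbb P\big(|E\cap S'|\ge(\eta+\delta)|S'|+z\big)\le2^{-\delta^2\lambda z}.$$

Indeed, if $\lambda\le1/\delta$, Hoeffding's inequality bounds the probability by $e^{-8\delta z}$. If $\lambda>1/\delta$, the probability is at most $2^{|S'|}\eta^{\delta|S'|+z}\le\eta^z$.

Put $\zeta=6\log M/(\delta^2\lambda)$. Outside an event of probability at most $\sum_{i\ge1}M^{3i}M^{-6i}\le M^{-2}$, we have

$$|E\cap S_j|\le(\eta+\delta)|S_j|+\zeta n_j\qquad\text{for all }u\text{ and }j.$$

Combining this with (10) and (11) gives

$$\|1_Eu\|_S^2\le\frac{(1+\delta)^4(\eta+\delta)}{(1-\delta)^2}\|u\|_S^2+\frac{24(1+\delta)^4\,qs\log M}{\delta^5\lambda M}+4\delta^2.$$

Choose $\delta$ small and then $C_\gamma$ large. □

## Appendix C: Proof of Lemma 2

All norms are on $S$. For $u,u'\in\mathcal F$, say that $u'$ *defeats* $u$ if the set $\{|y-u'|\le|y-u|\}$ carries at least half of the energy of $u-u'$. Put

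$$\operatorname{rad}(u)=\sup\{\|u-u'\|:\ u'\in\mathcal F\text{ defeats }u\}.$$

In every pair, one function defeats the other. Hence $\|u-u'\|\le\max\{\operatorname{rad}(u),\operatorname{rad}(u')\}$.

Suppose that $u'$ defeats $g$. At a point outside $E$ where $|y-u'|\le|y-g|$, we have $|g-u'|\le2|w|$. Thinness gives

$$\tfrac12\|g-u'\|^2\le\theta\|g-u'\|^2+4\|w\|^2.$$

Thus $\operatorname{rad}(g)^2\le8\|w\|^2/(1-2\theta)$.

Take a sequence $u_i\in\mathcal F$ along which $\operatorname{rad}$ tends to its infimum. Then $\limsup_i\|u_i-g\|\le\operatorname{rad}(g)$, so the sequence is bounded and any limit point $\widehat g$ satisfies the claim. If there is no limit point, the hypotheses have failed, and the estimator returns an arbitrary member of $\mathcal F$. □

## Appendix D: Proof of Lemma 3

For $Z\in\mathcal Z$ we have $\Sigma\succeq0$ and $\operatorname{tr}\Sigma+\|\mu\|_2^2\le1$. In particular $\|f\|\le1$ and $\|\sigma\|\le1$, which proves the bound on $\|\widehat g\|$. Direct computation gives

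$$W_m^TZW_m=\sigma(m)^2I_2,\qquad \langle G_m,Z\rangle=\sigma(m)^2\operatorname{tr}Q_m=0.\tag{12}$$

The average of $W_mW_m^T$ over $D$ is at most $2I$. Indeed, its quadratic form at $(t,v)\in\mathbb R\times\mathbb R^r$ is

$$t^2\operatorname{tr}\Sigma+\|v-t\mu\|_2^2\le2t^2+2\|v\|_2^2.$$

Consequently

$$\bar\pi\le2\operatorname{tr}Z^{1/2}\le2\sqrt{2(r+1)}\le4\sqrt K.\tag{13}$$

### A. The Gain of the True Function

Write $g=a^T\phi$, and let $Z^*=\binom1a\binom1a^T\in\mathcal Z$. Put

$$v_m=W_m^T\tbinom1a=(\sigma(m),\ g(m)-f(m))^T,$$

so that $\langle G_m,Z^*\rangle=v_m^TQ_mv_m$.

This quantity is always at least $-\|v_m\|_2^2$. It equals $\|v_m\|_2^2$ minus twice the squared distance from $v_m$ to the line of reflection. For $m\notin E$ that distance is at most $|w(m)|$, because the line contains $(\sigma(m),y(m)-f(m))$.

The function $\|v_m\|_2^2=\sigma^2+(g-f)^2$ is a sum of squares of members of $\mathcal U$, so thinness applies to it. Let $\bar G$ be the average of $G_m$ over $D$. We obtain

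$$\langle\bar G,Z^*\rangle\ge(1-2\theta)\|g-f\|^2-2\|w\|^2.\tag{14}$$

### B. The Total Gain Is Small

Let $\Phi(\Gamma)$ be the maximum in step 1 of Algorithm 1. The maximizer $Z$ is positive definite. Otherwise, moving a small fraction $t$ of the way to a positive definite member of $\mathcal Z$ would gain order $\sqrt t$ and lose only order $t$. First-order optimality now gives

$$\langle\beta\Gamma+Z^{-1/2},\ Z'-Z\rangle\le0\qquad(Z'\in\mathcal Z).\tag{15}$$

Put $H=\beta Z^{1/4}\widehat GZ^{1/4}$. The squared Frobenius norm of $Z^{1/4}W_m$ is $\pi(m)$. By (13) and $T\ge64K$, the operator norm of $H$ is therefore at most $\beta\bar\pi\le1/2$. Hence

$$A:=Z^{-1/2}-\beta\widehat G=Z^{-1/4}(I-H)Z^{-1/4}$$

is positive definite. For every $Z'\succeq0$, expanding $\|A^{1/2}Z'^{1/2}-A^{-1/2}\|_F^2\ge0$ shows that

$$2\operatorname{tr}Z'^{1/2}-\langle A,Z'\rangle\le\operatorname{tr}A^{-1}.$$

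Together with (15) and $(I-H)^{-1}\preceq I+H+2H^2$, this yields

$$\Phi(\Gamma+\widehat G)-\Phi(\Gamma)\le\operatorname{tr}A^{-1}-\operatorname{tr}Z^{1/2}\le\operatorname{tr}(Z^{1/2}H)+2\operatorname{tr}(Z^{1/2}H^2).$$

By (12), the first term on the right vanishes, and

$$\operatorname{tr}(Z^{1/2}H^2)=\frac{\beta^2\bar\pi^2}{\pi(m)^2}\operatorname{tr}\big(W_m^TZW_m\,Q_m\,W_m^TZ^{1/2}W_m\,Q_m\big)=\frac{\beta^2\bar\pi^2\sigma(m)^2}{\pi(m)}.$$

The location $m$ is drawn with probability $\pi(m)/(|D|\bar\pi)$. So the expected increase of $\Phi$ in one step is at most $2\beta^2\bar\pi\|\sigma\|^2\le8\sqrt K/T$. Also $\Phi(0)\le4\sqrt K$ by (13). The final matrix $\Gamma$ therefore satisfies

$$\beta\,\mathbb E\langle\Gamma,Z^*\rangle\le\mathbb E\,\Phi(\Gamma)\le12\sqrt K.$$

In each step, the conditional expectation of $\widehat G$ is $\bar G$, since $G_m=0$ whenever $\pi(m)=0$. Summing (14) over the predictions $f_1,\dots,f_T$ gives

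$$\frac{1-2\theta}{T}\sum_{i=1}^T\mathbb E\|g-f_i\|^2\le2\|w\|^2+12\sqrt{K/T}.$$

The lemma follows by convexity. □

## Appendix E: Proof of Proposition 2

By fixing its random choices, we may assume that the algorithm is deterministic. We may also assume that it reads exactly $M$ distinct locations. Let $\mathcal A$ be the set of $d$-dimensional affine subspaces. Counting graphs of affine maps $\mathbb F_2^d\to\mathbb F_2^b$ gives $|\mathcal A|\ge B^{d+1}$.

### A. Proof of Part 1

Fix a set $E$ for which the success probability over $A$ is at least $0.9$. The algorithm can then be simulated by queries to $1_A$.

Mark a query if it lies in $A$ but not in the affine span of the earlier queries that lie in $A$. At most $d+1$ queries are marked, and their positions in the sequence determine all the answers. Hence

$$0.9\,B^{d+1}\le\sum_{i\le d+1}\binom Mi.$$

This is impossible for $M\le d$. For $M\ge d+1$, the right side is at most $(eM/(d+1))^{d+1}$, which gives $M\ge B(d+1)/4$.

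### B. Proof of Part 2

Let $\mathbb P_0$ be the law under which the answers are independent Bernoulli$(\eta)$ bits. Given $A$, the relative entropy of the answers with respect to $\mathbb P_0$ is $\lambda$ times the number of queried points in $A$. Its average over $A$ is $M\lambda/B$. This bounds the mutual information between $A$ and the answers. By Fano's inequality, that information is at least $0.9\log|\mathcal A|-1$.

### C. Proof of Part 3

An adaptive algorithm might steer its queries into $A$. We show that it cannot do so until it has already hit $A$ on the order of $\nu\log\nu$ times.

Part 1 suffices if $\nu$ is bounded or if $n>b^2$. So assume that $b/\lambda$ exceeds a large constant and that $n\le b^2$. Put

$$r=\Big\lfloor\log\frac{b}{20\lambda}\Big\rfloor,\qquad s=\Big\lfloor\frac{br}{4\lambda}\Big\rfloor=\Theta(\nu\log\nu).$$

Then $1\le r\le d$, $s\le b^2$, and

$$\eta^{-2^r}\le B^{0.05},\qquad \eta^{-s}\le B^{r/4}.$$

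Suppose for a contradiction that $M\le Bs/10$.

Let $m_i$ and $\xi_i$ be the $i$-th query and answer. Call a query a *hit* if it lies in $A$. In the *truncated experiment*, the first $s$ hits receive the answer $1$, and all other queries receive independent Bernoulli$(\eta)$ answers.

Let $L_i(A)$ be the likelihood ratio of this experiment to $\mathbb P_0$ after $i$ queries. It is the product of $\xi_t/\eta$ over those $t\le i$ that are among the first $s$ hits. In particular $L_i(A)\le\eta^{-s}$. For an affine subspace $F$ of dimension at most $r$, let $\Lambda_i(F)$ be the average of $L_i(A)$ over all $A\supseteq F$. Note that $\Lambda_0(F)=1$.

**Claim.** *With $\mathbb P_0$-probability at least $1-2^{-b^3}$, the following hold at all times $i$:*

- *$\Lambda_i(F)\le B^{j/4}$ for every $F$ of dimension $j$, where $1\le j\le r$;*
- *$\Lambda_i(\{m\})\le2$ for every location $m$ not yet queried.*

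*Proof.* We use downward induction on $j$. The case $j=r$ holds deterministically. Let $F$ have dimension $j<r$.

A query inside $F$ multiplies $\Lambda(F)$ by at most $1/\eta$. There are at most $2^j$ such queries.

For a query $m_i\notin F$, let $F'$ be the affine span of $F$ and $m_i$. At most a fraction $1/B$ of the subspaces $A\supseteq F$ contain $m_i$. Therefore

$$\Lambda_i(F)-\Lambda_{i-1}(F)=(\xi_i/\eta-1)\,z_i,\qquad 0\le z_i\le\Lambda_{i-1}(F')/B,$$

where $z_i$ is determined by the earlier answers.

Sum these increments, omitting any for which $\Lambda_{i-1}(F')>B^{(j+1)/4}$. The result is a martingale under $\mathbb P_0$. By the maximal Azuma-Hoeffding inequality, except with probability $2e^{-b^4/2}$, its absolute value never exceeds

$$b^2\sqrt M\cdot\frac{B^{(j+1)/4}}{\eta B}\le b^3B^{j/4-0.2}=:\Delta_j.$$

There are at most $rN^r\le2^{b^3}$ subspaces $F$ of dimension below $r$. So these bounds hold simultaneously with probability at least $1-2^{-b^3}$.

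On that event, the induction hypothesis shows that no increment was omitted. The queries inside $F$ divide time into at most $2^j+1$ intervals, and within each interval $\Lambda(F)$ changes by at most $2\Delta_j$. For $j\ge1$ and large $b$, it follows that

$$\Lambda_i(F)\le\eta^{-2^j}\big(1+2(2^j+1)\Delta_j\big)\le B^{0.05}+b^4B^{j/4-0.15}\le B^{j/4}.$$

For $F=\{m\}$ with $m$ not yet queried, no query has fallen inside $F$, so $\Lambda_i(F)\le1+\Delta_0\le2$. This proves the claim.

In the truncated experiment with uniform $A$, the probability that query $i$ is a hit equals

$$\frac1B\,\mathbb E_0\,\Lambda_{i-1}(\{m_i\})\le\frac{2+\eta^{-s}2^{-b^3}}{B}\le\frac3B.$$

So at least $s$ hits occur with probability at most $3M/(Bs)\le0.3$. The true and truncated experiments agree up to the $s$-th hit, so the same bound holds in the true experiment.

With fewer than $s$ hits, the true likelihood ratio is at most $\eta^{-s}$. Under $\mathbb P_0$, the output is independent of $A$. The probability of succeeding with fewer than $s$ hits is thus at most $\eta^{-s}/|\mathcal A|\le1/B$. The total success probability is at most $0.3+1/B<0.9$, a contradiction. □

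## Appendix F: Proofs of Corollary 1 and Theorem 2

### A. Exact Recovery

The lower bounds follow from Proposition 2. For the upper bounds, take $\rho=1$ and proceed in rounds $i=0,1,\dots$. We maintain a residual spectrum with integer entries and norm at most $R_i=2^{-i}\sqrt K$. Such a spectrum has at most $4^{-i}K$ non-zero entries. Samples of the residual are obtained by subtracting the current estimate from $y$, which changes neither $E$ nor the non-adaptive sampling pattern.

In round $i$, run the algorithm of Theorem 1 independently $C(i+1)$ times, for a large constant $C$. Use $\varepsilon=1/12$ and sparsity $K_i=\lceil\max\{4^{-i}K,\sqrt K\}\rceil$. Select an estimate within $R_i/6$ of more than half of the estimates.

If more than half of the runs succeed, such an estimate exists and is within $R_i/4$ of the residual. Rounding it to integers at most doubles this error. Subtracting the rounded estimate leaves a residual of norm at most $R_{i+1}$. After $\mathcal O(\log K)$ rounds, the residual has norm below $1$ and so is zero.

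By Appendix A, a run can fail in only two ways.

- Its thinness event fails. This depends only on $E$ and the chosen cosets, and has probability $\mathcal O(K^{-1/2})$. There are $\mathcal O(\log^2K)$ runs in all.
- Its Markov bound on $\Xi$ fails. Given $E$, $x$, $y$ and the earlier successful rounds, these events are independent across the runs of a round, each with probability at most $1/20$. For large $C$, they affect at least half of the runs of round $i$ with probability at most $2^{-i}/50$.

The total failure probability is at most $0.04+o(1)$. Since $\sum_i(i+1)K_i=\mathcal O(K)$, the sample bounds follow. □

### B. Replacing the Exhaustive Search

Take $\gamma$ as in Appendix A, reduced if necessary so that it is also small compared with $\varepsilon^2$. Take $B=\Theta(K^2\log K)$ with a large constant.

Now call a substream thin if every Walsh coefficient of $1_E-\eta$ on its coset has magnitude at most $\gamma/K$. By Hoeffding's inequality, this has probability at least $1-B^{-2}$. Let $\phi$ list all $B$ characters of the coset, and let $\|Y\|_1$ be the sum of the absolute values of the entries of a matrix $Y$. On a thin substream,

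$$\big|\operatorname{avg}\,(1_E-\eta)\,\phi^TY\phi\big|\le\gamma\|Y\|_1/K.\tag{16}$$

In particular, such a substream is thin in the sense of Appendix A.

We replace step 1 of Algorithm 2. Rescale so that $R_0=1$, and use the construction of Section IV-C with all $B$ characters. Restrict $Z$ to the convex set

$$\mathcal Z'=\{Z\in\mathcal Z:\ \|\mu\|_1\le\sqrt K,\ \ \|\Sigma+\mu\mu^T\|_1\le K\}.$$

This set contains $Z^*$ for $a=U_0$. With $g=a^T\phi$, we have $\sigma^2+(g-f)^2=\phi^TY\phi$, where

$$Y=(\Sigma+\mu\mu^T)+aa^T-a\mu^T-\mu a^T,\qquad \|Y\|_1\le4K.$$

If substream $0$ is thin, using (16) in the derivation of (14) gives

$$\langle\bar G,Z^*\rangle\ge(1-2\eta)\|g-f\|^2-2e_0^2-8\gamma,\qquad \langle\bar G,Z\rangle=0.$$

The whole substream has been read, so $\bar G$ can be computed exactly. Its operator norm is at most $2$, hence its Frobenius norm is at most $2\sqrt{B+1}$. The set $\mathcal Z'$ has Frobenius diameter at most $4$.

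For linear gains of norm at most $G$ on a convex set of diameter at most $\delta$, online projected gradient ascent has average regret $\mathcal O(G\delta/\sqrt{T'})$ after $T'$ steps [22]. Run it on $\mathcal Z'$ with the gains $\bar G$ for $T'=\mathcal O(B/\gamma^2)$ steps, so that the average regret is at most $\gamma$. The average prediction then has squared error $\lesssim e_0^2+\gamma$. Keeping its $K$ largest coefficients at most doubles the error.

Undoing the scaling, we obtain $\widehat U_0$ with $\Delta^2\lesssim e_0^2+\gamma R_0^2$. The rest of Appendix A-A applies with this extra term, which contributes $\lesssim\gamma R_0^2$ to the squared error.

The algorithm reads $B+PT=\mathcal O(K^2\log K+K\log N)$ samples. Projection onto $\mathcal Z'$, the maximization in Algorithm 1, and the square roots are all semidefinite programs of size $\mathrm{poly}(K)$. □
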